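\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\Ball}{\mathbb B}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{When Every Client Gains:\\ A Sharp Threshold for Federated Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
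\maketitle

\begin{abstract}
A federated procedure can lower every client's risk and still leave some clients with a worse fitted predictor than they would have had alone. We determine how large a federation can be before this becomes unavoidable. Consider $K$ clients, each with $n$ observations, Gaussian errors of variance $\sigma^2$, and a local least-squares fit. Their deviations from the federated target lie in an arbitrary symmetric convex body. Let $\Gamma$ be the largest expected gain, in units of $\sigma^2/n$, that any procedure can guarantee. If $2\log K\le(1-\eps)\Gamma$, some procedure gives all $K$ clients a realized gain of order $\Gamma$ with probability tending to one, whatever the dimension and shape of the body. If the body contains a ball of radius much larger than $\sigma\sqrt{(\log K)/n}$, this threshold is sharp, and the best guarantee for the worst-served client is $(\sqrt\Gamma-\sqrt{2\log K})^2$ to first order. The main tool is a finite-sample inequality between minimax risk and Pitman closeness: on every convex body, least squares can be beaten with any probability below $1-e^{-\Gamma/2}$. For Nadaraya--Watson local predictors with a Gaussian kernel of bandwidth $h$, we identify the critical $L_2$ heterogeneity radius as $c_*\sigma n^{-1/2}h^{-2/3}(\log K)^{-1/6}$, where $c_*\approx0.658$. Interpolating between the local and federated fits already fails beyond the smaller order $\sigma(nh)^{-1/2}$.
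\end{abstract}

\section{Introduction}

In federated learning, clients share summaries through a server so that each may obtain a better predictor than it could fit alone \citep{McMahan}. \citet{JV} study this aim in nonparametric regression and separate two versions of it. The \emph{fitted gain} is the reduction in prediction error delivered by the predictors actually computed. The \emph{marginal gain} is its mean over repeated fitting. Risk bounds concern the second quantity, but a client receives the first. For a prescribed mixture of local and federated Nadaraya--Watson estimators, those authors develop inference for both quantities. They also give a summability condition under which the audited gains of all clients are positive with probability tending to one. That condition is only sufficient, concerns one procedure, and involves normal-approximation errors that are not quantified.

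This leaves open whether a given federation can be made to benefit all of its members by any procedure. Positive marginal gain is not enough, since each correction has some chance of pointing in the wrong direction and these chances accumulate over clients. We show that a single number nevertheless answers the question. If the federation can guarantee a marginal gain of $\Gamma\sigma^2/n$, it can deliver a positive fitted gain to about $e^{\Gamma/2}$ clients at once. When heterogeneity can be large relative to the noise in every direction, it cannot serve more.

Work on personalized federated learning has mainly produced upper bounds on client risk and minimax rates; see \citet{Mansour}, \citet{ChenZheng}, and \citet{Fermanian}. \citet{DK} base participation decisions on expected error. \citet{ZV} compare high-probability upper bounds for the local and federated risks. Such comparisons do not determine the sign of the realized difference. In decision theory, the probability that one estimator is closer to the truth than another is the closeness criterion of \citet{Pitman}. It was studied for Stein-type shrinkage by \citet{Efron} and \citet{SKS}, and \citet{Trippe} construct data-dependent confidence statements about the realized difference between two given estimators. Minimax risk on bounded sets is tied to Fisher information by \citet{Brown}, \citet{Levit}, and \citet{Bickel}. We are not aware of an earlier general inequality between minimax risk and the best achievable closeness probability, or of an earlier converse for the all-client event.

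We make four contributions. First, on every convex body and in every dimension, we convert a guaranteed marginal gain $\Gamma$ into a fitted gain that fails with probability essentially at most $e^{-\Gamma/2}$. Second, we characterize the optimal failure exponent: within a factor of four for all convex bodies, through an entropy increment, and to first order for wide bodies, through the Cheeger constant. Third, we deduce the all-client threshold $2\log K=\Gamma$ and the optimal gain of the worst-served client, accounting for the noise that clients share through the server. Fourth, we obtain the corresponding sharp threshold for Nadaraya--Watson local predictors and attain it with an explicit linear rule.

The errors are Gaussian with known variance throughout. The general procedure is obtained from a minimax argument, and we do not claim that it is efficiently computable. The kernel result is for an equispaced design and $L_2$ heterogeneity.

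Section~\ref{sec:setup} sets out the model. Section~\ref{sec:one} treats one client, Section~\ref{sec:all} treats the federation, and Section~\ref{sec:nw} treats kernel smoothers. A discussion follows, and all proofs are in the Appendix.

\section{Federated regression and gain criteria}
\label{sec:setup}

We work along a sequence of federations. The number of clients, the sample size, the dimension, and the heterogeneity class may all change along the sequence, whose index is suppressed.

\subsection{Client systems and the federated target}

Client $j\le K$ observes
\[
Y_{ij}=m_j(x_i)+\sigma e_{ij},\qquad 1\le i\le n,
\]
where the $e_{ij}$ are independent standard normal variables. Functions are identified with their values on the design, and $\|f\|_n^2=n^{-1}\sum_if(x_i)^2$. The $m_j$ belong to a linear space $\mathbb V$ of dimension $d\le n$, such as splines, step functions, or all functions. Let $L_j$ be the least-squares fit of client $j$. The federated estimator and its target are
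\[
F=\frac1K\sum_jL_j,\qquad m^\star=\frac1K\sum_jm_j .
\]
For step functions, $L_j$ and $F$ are the local and federated Nadaraya--Watson estimators with a partition kernel. Unequal designs are treated in Section~\ref{sec:unequal}.

We use the \emph{noise units} $|f|=\sqrt n\,\|f\|_n/\sigma$. Then $\mathbb V$ is identified with $\R^d$, with unit ball $\Ball$, and
\[
L_j=m_j+Z_j,\qquad Z_j\overset{\mathrm{iid}}{\sim}N(0,I_d).
\]

\begin{assumption}[Convex heterogeneity]
\label{ass:convex}
There is a known convex body $\Theta=-\Theta\subset\R^d$ such that $(m_1,\ldots,m_K)$ belongs to
\[
\mathcal M=\{(m_1,\ldots,m_K):\ m_j-m^\star\in\Theta\text{ for every }j\le K\}.
\]
\end{assumption}

A convex body is a compact convex set with nonempty interior. The assumption therefore bounds the deviations in an arbitrary norm, for example an $L_p$, H\"older, Sobolev, or total-variation norm. The target $m^\star$ is unknown and unrestricted.

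\subsection{Fitted gain and guaranteed marginal gain}

A procedure assigns predictors $M_1,\ldots,M_K\in\mathbb V$ using all the data, possibly with randomization. The fitted gain of client $j$ is
\[
G_j=|L_j-m_j|^2-|M_j-m_j|^2 .
\]
This is $n/\sigma^2$ times the fitted gain of \citet{JV} when the evaluation covariate is drawn from the design. The \emph{guaranteed marginal gain} is
\[
\Gamma=\sup_{\text{procedures}}\ \inf_{\mathcal M}\ \min_{j\le K}\ \E G_j .
\]
A sequence of levels $g\ge0$ is \emph{attainable} if some procedures satisfy
\[
\inf_{\mathcal M}\Prob\{G_j>g\text{ for every }j\le K\}\longrightarrow1 .
\]
It is \emph{unattainable} if this infimum tends to zero for all procedures. Attainability of $g=0$ means that every client can be made to gain.

\section{One-client theory: from marginal gain to fitted gain}
\label{sec:one}

We begin with a single client who knows the federated target. This client observes $X\sim N(\theta,I_d)$ with $\theta$ in a convex body $C$, which need not be symmetric. Its guaranteed marginal gain is
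\[
\Gamma(C)=d-\inf_M\sup_{\theta\in C}\E_\theta|M(X)-\theta|^2 .
\]

\subsection{Margins and failure probabilities}

Consider a correction $M=X+\vartheta v$ with $|v|=1$ and $\vartheta\ge0$. Call $\xi=\inner{\theta-X}{v}$ its \emph{margin}. The fitted gain is
\begin{equation}
\label{eq:margin}
|X-\theta|^2-|M-\theta|^2=2\vartheta\xi-\vartheta^2\le\xi_+^2 .
\end{equation}
Thus a gain above $a^2$ requires a margin above $a$. For $a>0$, such a margin is also sufficient when $\vartheta=a$. The relevant failure probability is therefore
\[
p_a(C)=\inf_v\sup_{\theta\in C}\Prob_\theta\{\inner{\theta-X}{v(X)}\le a\},\qquad a\ge0,
\]
where the infimum is over measurable fields of unit vectors. Write $C_a=C+a\Ball$.

\begin{theorem}[Dimension-free conversion of marginal gain]
\label{thm:one}
Let $C$ be any convex body and let $0<\eps<1$.
\begin{enumerate}[label=(\roman*)]
\item For every $a\ge0$,
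\[
p_a(C)\le\exp\Bigl\{-\tfrac12\bigl(\sqrt{\Gamma(C_a)}-a\bigr)_+^2\Bigr\}.
\]
In particular, $p_0(C)\le e^{-\Gamma(C)/2}$.
\item If $a^2=\eps^3\Gamma(C)/64$, then $p_a(C)\le e^{-(1-\eps)\Gamma(C)/2}$.
\item If $a^2=(1-\eps)\Gamma(C)$, then $p_a(C)\le e^{-\eps^3\Gamma(C)/64}$.
\end{enumerate}
\end{theorem}

Part (ii) realizes a fixed fraction of the marginal gain with almost the full exponent. Part (iii) realizes almost all of it with a fixed fraction of the exponent. Concentration of the two losses separately cannot give these bounds. The local loss fluctuates on the scale $\sqrt d$, and $\Gamma(C)$ may be far smaller than $\sqrt d$.

\subsection{The optimal failure exponent}

The proof passes through an entropy increment. Let $H$ denote differential entropy and let $\phi_u$ be the $N(0,uI_d)$ density. Define
\[
\mathcal E(C)=\inf\{H(\nu*\phi_2)-H(\nu):\ \nu\text{ a bounded probability density on }C\}.
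\]

\begin{theorem}[Entropy characterization]
\label{thm:entropy}
For every convex body $C$,
\[
\tfrac14e^{-2\mathcal E(C)}\le p_0(C)\le e^{-\mathcal E(C)/2},
\qquad \mathcal E(C)\ge\Gamma(C).
\]
\end{theorem}

Three steps give the upper bounds. A minimax argument bounds $p_0(C)$ by the integral of an infimum convolution, a device familiar from \citet{Maurey} and \citet{BGL}. Transport along the heat flow bounds this integral by $e^{-\mathcal E(C)/2}$. Finally, an iteration in the manner of \citet{Arimoto} and \citet{Blahut} shows that $\mathcal E(C)$ can be computed over log-concave densities. For these densities, Fisher information is convex along the heat flow, and this gives $\mathcal E(C)\ge\Gamma(C)$ with no loss in the constant.

For wide bodies the exponent $\Gamma(C)/2$ is exact and has a geometric expression. Let $r(C)$ be the inradius. Let $\chi(C)$ be the Cheeger constant, the infimum of perimeter divided by volume over subsets of $C$ of positive volume.

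\begin{proposition}[Cheeger formula]
\label{prop:cheeger}
Along any sequence of convex bodies with $\chi(C)\to\infty$ and $\chi(C)=o(r(C))$,
\[
2\log\frac1{p_0(C)}\sim\Gamma(C)\sim\chi(C)^2 .
\]
\end{proposition}

The proofs are in Appendices~\ref{app:aux} and~\ref{app:one}.

\section{The all-client threshold}
\label{sec:all}

We now return to the federation, where the target is estimated by $F$ and the error in $F$ is common to all clients. The converse uses one further condition.

\begin{assumption}[Wide heterogeneity class]
\label{ass:wide}
$\log K=o(r(\Theta)^2)$.
\end{assumption}

In the original units, the class must contain an $L_2$ ball of radius much larger than $\sigma\sqrt{(\log K)/n}$. For a ball of fixed radius and fixed $\sigma$, this says that $\log K=o(n)$. Some such condition is needed. A class that is nearly flat in one direction can be exploited with very little chance of error, although the resulting marginal gain is at most about one unit.

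\subsection{Main theorem}

\begin{theorem}[All-client fitted gain]
\label{thm:all}
Let Assumption~\ref{ass:convex} hold, let $K\to\infty$, and suppose that $2\log K/\Gamma\to\ell\in[0,\infty]$. Fix $c\ge0$.
\begin{enumerate}[label=(\roman*)]
\item If $\ell<1$, the level $c\Gamma$ is attainable whenever $c<(1-\ell)^3/64$.
\item If $\ell=0$, the level $c\Gamma$ is attainable whenever $c<1$.
\item If $\ell>0$ and Assumption~\ref{ass:wide} holds, the level $c\Gamma$ is attainable when $\sqrt c<1-\sqrt\ell$ and unattainable when $\sqrt c>1-\sqrt\ell$.
\end{enumerate}
In each attainable case, $M_j$ can be taken to depend on the data only through $L_j$ and $F$.
\end{theorem}

Hence every client can be made to gain when $\ell<1$, for any symmetric convex class. For wide classes and $\ell>1$, each procedure has configurations at which some client fails to gain with probability tending to one, even if the server sees the raw data. Below the threshold, part (iii) states that, to first order,
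\[
\text{best guaranteed fitted gain of the worst-served client}=\bigl(\sqrt\Gamma-\sqrt{2\log K}\bigr)^2 .
\]

\begin{example}[Two heterogeneity norms for the regressogram]
Let $\mathbb V$ consist of step functions on $d$ cells with equal counts. Fix $\rho$ and $\sigma$, and let $n^{1/2}\ll d\ll n^{2/3}$. The constraint $\|m_j-m^\star\|_n\le\rho$ defines a ball of radius $R=\rho\sqrt n/\sigma$, whose Cheeger constant is $d/R$. The constraint $\|m_j-m^\star\|_\infty\le\rho$ defines the inscribed cube, with half-width $r=R/\sqrt d$. For the cube, $\Gamma(\Theta)\sim\pi^2d/r^2$ by additivity over coordinates and \citet{Bickel}. Since $\Gamma\sim\Gamma(\Theta)$ by Lemma~\ref{lem:shared}, the respective thresholds are
\[
\log K\sim\frac{d^2\sigma^2}{2n\rho^2}
\qquad\text{and}\qquad
\log K\sim\pi^2\,\frac{d^2\sigma^2}{2n\rho^2}.
\]
\end{example}

\subsection{Unequal designs and evaluation laws}
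\label{sec:unequal}

Suppose now that each client has its own design and sample size, with random designs treated conditionally. In a fixed basis of $\mathbb V$, the fits $L_j\sim N(m_j,\Sigma_j)$ are independent, with $\Sigma_j$ nonsingular. The pooled least-squares fit is $F=\Sigma_F\sum_j\Sigma_j^{-1}L_j$, where $\Sigma_F=(\sum_j\Sigma_j^{-1})^{-1}$. Its target $m^\star=\E F$ is design-weighted, as in \citet{JV}. Client $j$ measures its gain in $L_2(Q_j)$, where $Q_j$ is any known covariate law that induces a norm on $\mathbb V$.

\begin{corollary}[Summability in terms of marginal gains]
\label{cor:unequal}
Suppose that $m_j-m^\star\in\Theta$ and $\Sigma_F\preceq\delta\Sigma_j$ for all $j$, where $\delta\to0$. Put $\Gamma_j=\Gamma((\Sigma_j-\Sigma_F)^{-1/2}\Theta)$. If
\[
\sum_{j\le K}e^{-(1-\eps)\Gamma_j/2}\longrightarrow0
\]
for some fixed $\eps\in(0,1)$, then the level zero is attainable.
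\end{corollary}

This condition contains no approximation errors and does not involve the laws $Q_j$. Both results of this section are proved in Appendix~\ref{app:all}.

\section{Nadaraya--Watson local predictors}
\label{sec:nw}

A kernel smoother is biased, so it needs a separate analysis. Let $x_i=i/n$ on the circle $\R/\mathbb Z$, and let $\mathbb V$ contain all functions on the design. In this section $L_j$ is the Nadaraya--Watson estimator with the wrapped Gaussian kernel of bandwidth $h$, and $G_j$ is measured against it. Then $F=K^{-1}\sum_jL_j$ is the federated estimator of \citet{JV} with equal weights. The heterogeneity constraint is $\|m_j-m^\star\|_n\le\rho$. Define
\[
B_0=\int_{\R}\frac{dx}{\sqrt{1+x^4}}\approx3.708,
\qquad
\Gamma^{\mathrm{NW}}=\frac{B_0^4}{12\pi^4}\,\frac{\sigma^6}{n^3h^4\rho^6}.
\]

\begin{assumption}[Bandwidth and federation size]
\label{ass:nw}
$K\to\infty$, $nh\to\infty$, and $h\log K\to0$.
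\end{assumption}

\begin{theorem}[Sharp threshold for kernel smoothers]
\label{thm:nw}
Under Assumption~\ref{ass:nw}, suppose that $2\log K/\Gamma^{\mathrm{NW}}\to\ell\in(0,\infty)$, and fix $c\ge0$. The level $c\Gamma^{\mathrm{NW}}$ is attainable when $\sqrt c<1-\sqrt\ell$ and unattainable when $\sqrt c>1-\sqrt\ell$. In particular, the critical radius for all clients to gain is
\[
\rho^*=\Bigl(\frac{B_0^4}{24\pi^4}\Bigr)^{1/6}\frac{\sigma}{n^{1/2}h^{2/3}(\log K)^{1/6}} .
\]
\end{theorem}

The attaining rule, given in \eqref{eq:nwrule}, is linear in $L_j$ and $F$. It borrows only at frequencies up to order $(h^{-2}\log K)^{1/3}$, well below the cutoff $1/h$ of the smoother. Ordinary interpolation borrows at all frequencies and breaks down sooner.

\begin{proposition}[Failure of interpolation]
\label{prop:interp}
Under Assumption~\ref{ass:nw}, suppose that $\rho\sqrt{nh}/\sigma\to\infty$. There are configurations in $\mathcal M$ at which, with probability tending to one, $L_1+\vartheta(F-L_1)$ has negative fitted gain for all $\vartheta>0$ simultaneously.
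\end{proposition}

No choice of borrowing weight, even by an oracle, repairs this failure. For $h=n^{-1/3}$ and fixed $\sigma$, interpolation tolerates heterogeneity of order at most $n^{-1/3}$, whereas the optimal radius has order $n^{-5/18}(\log K)^{-1/6}$. The proofs are in Appendix~\ref{app:nw}.

\section{Discussion}

For a given procedure, fitted gain and marginal gain are different objects. After optimizing over procedures on a convex class, the second controls the first: a marginal guarantee slightly above $2\sigma^2(\log K)/n$ is enough for all $K$ clients to benefit. For wide classes, nothing substantially smaller is enough.

Three questions remain open. We do not know whether the fraction $(1-\sqrt\ell)^2$ is attainable without Assumption~\ref{ass:wide}; Theorem~\ref{thm:all} gives a positive fraction for $\ell<1$ and the full fraction for $\ell=0$. We have no polynomial-time procedure for a general convex body. Finally, the conversion inequality uses the Gaussian likelihood, and we have not extended it to other error laws.

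\appendix
\section*{Appendix}

\section{Fisher information and entropy: auxiliary results}
\label{app:aux}

\subsection{Notation and cited results}

Write $\phi=\phi_1$ and $\nu_u=\nu*\phi_u$. Let $I(f)=\int|\nabla f|^2/f$ be Fisher information and $W_2$ the quadratic Wasserstein distance. All laws below have finite second moments. We use the following known results.

\begin{enumerate}[label=(F\arabic*)]
\item Under a prior $\pi$, the posterior mean is $x+\nabla\log(\pi*\phi)(x)$ and the Bayes risk is $d-I(\pi*\phi)$. By the minimax theorem, $\Gamma(C)=\min_\pi I(\pi*\phi)$, the minimum being over priors on $C$ \citep{Brown,Bickel}.

\item The map $u\mapsto I(\nu_u)$ is nonincreasing. If $\nu$ has finite entropy and $J_u=u^{-1}\int_0^uI(\nu_w)\,dw$, then
\[
H(\nu_u)-H(\nu)=\frac u2J_u,\qquad
W_2(\nu,\nu_u)\le\frac12\int_0^u\sqrt{I(\nu_w)}\,dw\le\frac u2\sqrt{J_u}.
\]
These are de Bruijn's identity \citep{Barron} and the speed bound for the heat flow \citep[Theorem 8.3.1]{AGS}.

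\item For a law $\nu$, a density $\mu$, and $w>0$,
\[
I(\nu_w)\le I(\mu)+4w^{-2}W_2^2(\nu,\mu).
\]
This is the regularization estimate for the gradient flow of negative entropy at time $w/2$ \citep[Theorems 4.3.2 and 11.2.1]{AGS}.

\item $W_2^2(\mu,N(\theta,I_d))\le2\KL(\mu\,\|\,N(\theta,I_d))$ \citep{Talagrand}.

\item Convolutions of log-concave densities are log-concave \citep{Prekopa}.

\item Suppose $\Psi$ is concave and continuous in its first argument on a compact convex set, and convex in its second argument on a convex set. Then $\max\inf\Psi=\inf\max\Psi$ \citep{Fan}.

\item The infimum defining $\chi(C)$ is attained by a convex set \citep{AC}.
\end{enumerate}

The one-client quantities are translation invariant, so we assume that $r(C)\Ball\subset C$. Clearly $\Gamma(C)$ is nonincreasing in $C$.

\begin{lemma}[Scaling and stability]
\label{lem:scale}
For $\lambda\ge1$, $\Gamma(\lambda C)\ge\lambda^{-2}\Gamma(C)$. For every prior $\pi$ on $C$, every density $\mu$, and every $w>0$,
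\begin{equation}
\label{eq:stab}
I(\mu)\ge\frac{\Gamma(C)}{1+w}-\frac4{w^2}W_2^2(\pi*\phi,\mu).
\end{equation}
\end{lemma}

\begin{proof}
Let $\theta\sim\pi$ and let $Z$ be an independent standard normal vector. The Fisher information of $\lambda\theta+Z$ equals $\lambda^{-2}I(\pi*\phi_{1/\lambda^2})\ge\lambda^{-2}I(\pi*\phi)$. This proves the first claim by (F1). Since $\theta/\sqrt{1+w}\in C$, (F1) also gives $\Gamma(C)\le(1+w)I(\pi*\phi_{1+w})$. Apply (F3) with $\nu=\pi*\phi$.
\end{proof}

\subsection{Reduction to log-concave densities}

Put $\Delta(\nu)=H(\nu_2)-H(\nu)$. By (F2), $\Delta(\nu)=J_2$.

\begin{lemma}[Log-concave minimizing sequence]
\label{lem:lc}
$\mathcal E(C)$ is the infimum of $\Delta$ over log-concave densities on $C$.
\end{lemma}

\begin{proof}
Let $P$ denote convolution with $\phi_2$. Starting from the uniform density $f_0$ on $C$, define probability densities
\[
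f_{k+1}=z_k^{-1}\,\mathbf 1_C\exp\{P(\log Pf_k)\}.
\]
The function $\log Pf_k$ is continuous and grows at most quadratically in absolute value. Hence $f_{k+1}$ is well defined, and is bounded away from zero and infinity on $C$. If $f_k$ is log-concave, then $\log Pf_k$ is concave by (F5), and so is its average $P(\log Pf_k)$. Since $C$ is convex, every $f_k$ is log-concave.

For any bounded density $\nu$ on $C$, symmetry of $P$ gives
\begin{align}
\KL(\nu\|f_{k+1})
&=-H(\nu)-\int P\nu\,\log Pf_k+\log z_k\notag\\
&=\Delta(\nu)+\KL(P\nu\|Pf_k)+\log z_k.
\label{eq:BA}
\end{align}
Taking $\nu=f_{k+1}$ shows that $\log z_k\le-\Delta(f_{k+1})$. Insert this bound and the data-processing inequality into \eqref{eq:BA} to obtain
\[
\Delta(f_{k+1})\le\Delta(\nu)+\KL(\nu\|f_k)-\KL(\nu\|f_{k+1}).
\]
Summing over $k<N$ gives $\min_{1\le k\le N}\Delta(f_k)\le\Delta(\nu)+\KL(\nu\|f_0)/N$. Let $N\to\infty$.
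\end{proof}

\begin{lemma}[Entropy increment and marginal gain]
\label{lem:EG}
$\mathcal E(C)\ge\Gamma(C)$.
\end{lemma}

\begin{proof}
Let $\nu$ be a log-concave density on $C$. Then $u\mapsto I(\nu_u)$ is convex. This is known \citep{Toscani}, and we include the computation. Put $\psi=\log\nu_u$ and
\[
\mathcal D=\partial_u-\tfrac12\sum_i\partial_i^2-\nabla\psi\cdot\nabla .
\]
The heat equation gives $\mathcal D\nabla\psi=0$ and $\mathcal D\nabla^2\psi=(\nabla^2\psi)^2$. Integration by parts gives $\frac d{du}\int A\,\nu_u=\int(\mathcal DA)\,\nu_u$ when $A$ is a polynomial in the derivatives of $\psi$. It is justified because these derivatives have polynomial growth and $\nu_u$ has Gaussian tails. Therefore
\[
\frac d{du}I(\nu_u)=-\int|\nabla^2\psi|^2\nu_u,\qquad
\frac{d^2}{du^2}I(\nu_u)=\int\bigl\{|\nabla^3\psi|^2-2\operatorname{tr}\bigl((\nabla^2\psi)^3\bigr)\bigr\}\nu_u .
\]
The last integrand is nonnegative because $\nabla^2\psi\preceq0$. By convexity and (F1),
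\[
\Delta(\nu)=\frac12\int_0^2I(\nu_u)\,du\ge I(\nu_1)\ge\Gamma(C).
\]
Lemma~\ref{lem:lc} completes the proof.
\end{proof}

\section{One-client theory: proofs}
\label{app:one}

\subsection{Upper bounds on the failure probability}

\begin{lemma}[Transport bound]
\label{lem:transport}
If $p_a(C)>0$, there are a prior $\pi$ on $C$ and a bounded density $\nu$ on $C_a$ such that, for every $u>0$ and with $J_u$ as in (F2),
\begin{equation}
\label{eq:transport}
\log\frac1{p_a(C)}\ge\frac u2\Bigl\{\Bigl(1-\frac u4\Bigr)J_u-a\sqrt{J_u}\Bigr\}+\KL(\nu_u\|\pi*\phi).
\end{equation}
\end{lemma}

\begin{proof}
Let $g:C_a\to\R^d$ be bounded and measurable. On $C_a$ put $v=g/|g|$, using a fixed unit vector where $g=0$. For $x\notin C_a$, let $v(x)$ point from $x$ to its projection on $C$. Convexity gives $\inner{\theta-x}{v(x)}\ge\dist(x,C)>a$ for such $x$ and all $\theta\in C$. On $C_a$, a margin of at most $a$ implies $\inner{x-\theta}{g}+a|g|\ge0$. With $\varphi(y)=|y|^2/2+a|y|$, it follows that
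\begin{align*}
\Prob_\theta\{\inner{\theta-X}{v(X)}\le a\}
\le\Psi(\theta,g)
&:=\int_{C_a}\phi(x-\theta)\,e^{\inner{x-\theta}{g(x)}+a|g(x)|}\,dx\\
&=\int_{C_a}\phi(x-g(x)-\theta)\,e^{\varphi(g(x))}\,dx .
\end{align*}
The first expression is continuous in $\theta$ and convex in $g$. Apply (F6) on the weakly compact set of priors on $C$. It yields a prior $\pi$ such that, with $f=\pi*\phi$,
\[
p_a(C)\le\inf_g\int_{C_a}f(x-g(x))\,e^{\varphi(g(x))}\,dx
=\int_{C_a}\inf_y\bigl\{f(y)e^{\varphi(x-y)}\bigr\}\,dx=:p .
\]
For the equality, choose $g(x)$ as the best of the first $N$ points of a dense sequence that begins with $0$, and use dominated convergence.

The last integrand is at most $f(x)$. Dividing it by $p>0$ gives a bounded density $\nu$ on $C_a$ with
\[
p\,\nu(x)\le f(y)e^{\varphi(x-y)}\qquad\text{for all }x,y .
\]
Take logarithms and integrate against an optimal coupling of $\nu$ and $\nu_u$. With $W=W_2(\nu,\nu_u)$, this gives
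\[
\log p-H(\nu)\le-H(\nu_u)-\KL(\nu_u\|f)+\tfrac12W^2+aW .
\]
Now (F2) gives \eqref{eq:transport}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
We may assume that $p_a(C)>0$.

(i) Put $x=\sqrt{\mathcal E(C_a)}$. If $x>a$, take $u=2(1-a/x)\in(0,2]$. By (F2), $J_u\ge J_2\ge x^2$. The function $y\mapsto(1-u/4)y^2-ay$ is increasing for $y\ge a$. Hence \eqref{eq:transport} gives
\begin{equation}
\label{eq:Ebound}
\log\frac1{p_a(C)}\ge\Bigl(1-\frac ax\Bigr)\Bigl\{\frac{x+a}{2}\,x-ax\Bigr\}
=\frac12\bigl(\sqrt{\mathcal E(C_a)}-a\bigr)_+^2 .
\end{equation}
The resulting bound is trivial when $x\le a$. Apply Lemma~\ref{lem:EG} to $C_a$.

(ii) Let $\pi_a$ attain the minimum in (F1) for $C_a$, and let $\pi$ be its image under projection onto $C$. Then $W_2(\pi*\phi,\pi_a*\phi)\le a$. Use \eqref{eq:stab} with $\mu=\pi_a*\phi$ and $w=\eps/2$ to obtain
\[
\Gamma(C_a)\ge(1-\eps/2)\Gamma(C)-16a^2/\eps^2=(1-3\eps/4)\Gamma(C).
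\]
Consequently
\[
\bigl(\sqrt{\Gamma(C_a)}-a\bigr)_+^2\ge\Gamma(C_a)-2a\sqrt{\Gamma(C)}\ge(1-\eps)\Gamma(C),
\]
and part (i) applies.

(iii) Take $\pi$ and $\nu$ from Lemma~\ref{lem:transport}. Put $w=\eps/2$, $u=w^2/2$, and $D=\KL(\nu_u\|\pi*\phi)$. Draw $Y\sim\nu_u$, and then draw $\theta$ from the posterior under $\pi$ given the observation $Y$. Let $\pi'$ be the resulting law of $\theta$, which is supported on $C$. The joint law of $(\theta,Y)$ has divergence $D$ from $\pi(d\theta)\phi(y-\theta)\,dy$. The chain rule and (F4), applied conditionally on $\theta$, give $W_2^2(\pi'*\phi,\nu_u)\le2D$. By \eqref{eq:stab},
\[
J_u\ge I(\nu_u)\ge\frac{\Gamma(C)}{1+w}-\frac{8D}{w^2}.
\]
Using $a\sqrt{J_u}\le(a^2+J_u)/2$ in \eqref{eq:transport}, we find
\[
\log\frac1{p_a(C)}
\ge\frac{w^2}8\Bigl\{\Bigl(1-\frac{w^2}4\Bigr)J_u-a^2\Bigr\}+D
\ge\frac{w^2}8\Bigl\{\frac{1-w^2/4}{1+w}\,\Gamma(C)-a^2\Bigr\}.
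\]
Since $(1-w^2/4)/(1+w)\ge1-w$, the right side is at least $\eps^3\Gamma(C)/64$.
\end{proof}

\subsection{Lower bounds on the failure probability}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
By Lemma~\ref{lem:EG} and \eqref{eq:Ebound}, only the lower bound remains. Let $\nu$ be a bounded density on $C$. Draw $\theta\sim\nu$ and $Y\sim N(\theta,2I_d)$. Under a law $P$, draw $\theta'\sim N(Y,2I_d)$. Under a law $Q$, draw $\theta'$ from the density $\nu(\theta')\phi_2(Y-\theta')/\nu_2(Y)$. Then
\[
\KL(Q\|P)=\E_Q\log\frac{\nu(\theta')}{\nu_2(Y)}=\Delta(\nu).
\]
Set $X=(\theta+\theta')/2$, and for a unit field $v$ let $A=\{\inner{\theta-X}{v(X)}\le0\}$. Under $P$, the conditional law of $X$ given $\theta$ is $N(\theta,I_d)$. Under $Q$, the pair $(\theta,\theta')$ is exchangeable and $\theta'-X=-(\theta-X)$, so $Q(A)\ge1/2$. Data processing gives
\[
\Delta(\nu)\ge Q(A)\log\frac1{P(A)}-\log2 .
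\]
Thus $P(A)\ge\frac14e^{-2\Delta(\nu)}$. Optimize over $v$ and $\nu$.
\end{proof}

In the next two lemmas, $r=r(C)$, and $\Phi$ is the standard normal distribution function.

\begin{lemma}[A prior with no safe direction]
\label{lem:prior}
Let $0<\eta<1$, $\chi'=\chi(C)/(1-\eta)$, and $\Lambda>\chi'$. There is a prior $\pi$ on $\R^d$ such that
\[
\pi(\R^d\setminus C)\le\frac{\Lambda}{\Lambda-\chi'}\,e^{-(\Lambda-\chi')\eta r}
\]
and, for every $x$, every unit vector $v$, and every $a$,
\[
\pi\{\inner{\theta-x}v\le a\mid X=x\}\ge\Phi(a-\Lambda).
\]
\end{lemma}

\begin{proof}
By (F7) and scaling, some convex $A\subset(1-\eta)C$ has perimeter $\chi'\vol(A)$. By the Brunn--Minkowski inequality, $u\mapsto\log\vol(A+u\Ball)$ is concave. Its right derivative at zero is $\chi'$, so $\vol(A+u\Ball)\le e^{\chi'u}\vol(A)$.

Let $\pi$ have density proportional to $e^{-\Lambda\dist(\theta,A)}$. Its normalizing constant is at least $\vol(A)$, and $A+\eta r\Ball\subset C$. Therefore
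\[
\pi(\R^d\setminus C)\le\int_{\eta r}^\infty\Lambda e^{-\Lambda u}\,\frac{\vol(A+u\Ball)}{\vol(A)}\,du,
\]
which gives the first claim.

Condition on $X=x$ and on the component of $\theta$ orthogonal to $v$. The density of $\xi=\inner{\theta-x}v$ relative to $N(\Lambda,1)$ is proportional to $\exp\{-\Lambda\xi-\Lambda\dist(\theta,A)\}$. This is nonincreasing in $\xi$ because distance is $1$-Lipschitz. Hence $\xi$ is stochastically smaller than $N(\Lambda,1)$.
\end{proof}

\begin{lemma}[Cheeger constant and marginal gain]
\label{lem:chi}
For $s>\sqrt{\Gamma(C)}$,
\[
\chi(C)\le\Bigl(1+\frac sr\Bigr)\frac{\sqrt{\Gamma(C)}+1/s}{1-\sqrt{\Gamma(C)}/s}.
\]
\end{lemma}

\begin{proof}
Let $f=\pi*\phi$ attain the minimum in (F1). The posterior mean lies in $C$, so $\dist(x,C)\le|\nabla\log f(x)|$. Thus
\[
\int\dist(x,C)f(x)\,dx\le\int|\nabla f|\le\sqrt{\Gamma(C)} .
\]
The function $\tilde f=f\,(1-\dist(\cdot,C)/s)_+$ is supported in $C_s\subset(1+s/r)C$. It satisfies $\int\tilde f\ge1-\sqrt{\Gamma(C)}/s$ and $\int|\nabla\tilde f|\le\sqrt{\Gamma(C)}+1/s$. The coarea formula gives $\int|\nabla\tilde f|\ge(1+s/r)^{-1}\chi(C)\int\tilde f$.
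\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cheeger}]
Write $\chi=\chi(C)$, fix $\eta$, and take $\Lambda=(1+\eta)\chi'$ in Lemma~\ref{lem:prior}. Averaging over that prior gives
\[
p_0(C)\ge\Phi(-\Lambda)-(1+1/\eta)e^{-\eta^2\chi r}.
\]
The second term is negligible because $\chi=o(r)$. Since $\eta$ is arbitrary, Theorem~\ref{thm:one}(i) yields
\[
\Gamma(C)\le2\log\frac1{p_0(C)}\le(1+o(1))\chi^2 .
\]
Lemma~\ref{lem:chi} with $s=\sqrt{\chi r}$ then gives $\chi^2\le(1+o(1))\Gamma(C)$.
\end{proof}

\section{The all-client threshold: proofs}
\label{app:all}

\subsection{The shared server error}

Put $\kappa=\sqrt{1-1/K}$ and $\bar Z=K^{-1}\sum_jZ_j$, and define
\[
X_j=(L_j-F)/\kappa,\qquad\theta_j=(m_j-m^\star)/\kappa .
\]
Then $X_j\sim N(\theta_j,I_d)$ with $\theta_j\in\Theta/\kappa$. The vector $\bar Z\sim N(0,I_d/K)$ is independent of all the $X_j$, and
\begin{equation}
\label{eq:shared}
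m_j-L_j=\kappa(\theta_j-X_j)-\bar Z .
\end{equation}

\begin{lemma}[Reduction to one client]
\label{lem:shared}
For $K\ge2$,
\[
\kappa^4\Gamma(\Theta)\le\kappa^2\Gamma(\Theta/\kappa)\le\Gamma\le\Gamma(\Theta).
\]
If $a'=\kappa a-2\sqrt{(\log K)/K}>0$, some procedure satisfies
\[
\inf_{\mathcal M}\Prob\Bigl\{\min_jG_j>a'^2\Bigr\}\ge1-Kp_a(\Theta/\kappa)-2/K .
\]
\end{lemma}

\begin{proof}
The first inequality is Lemma~\ref{lem:scale}. For the second, let $x+g(x)$ be minimax on $\Theta/\kappa$ and set $M_j=L_j+\kappa g(X_j)$. By \eqref{eq:shared} and independence, $\E G_j\ge\kappa^2\Gamma(\Theta/\kappa)$. For the third, note that $(m_1,0,\ldots,0)\in\mathcal M$ for all $m_1\in\Theta$. On these configurations the residuals and the other clients' data only supply randomization, which does not lower the minimax risk.

For the last claim, choose a field $v$ whose failure probability on $\Theta/\kappa$ is at most $p_a(\Theta/\kappa)+K^{-2}$. Set $M_j=L_j+a'v(X_j)$. The variable $\inner{\bar Z}{v(X_j)}$ is $N(0,1/K)$, so it exceeds $2\sqrt{(\log K)/K}$ with probability at most $K^{-2}$. Outside these two events, \eqref{eq:shared} gives a margin above $a'$, and \eqref{eq:margin} gives $G_j>a'^2$. Take a union bound.
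\end{proof}

The next lemma applies to any local predictors $L_j$, including those of Section~\ref{sec:nw}.

\begin{lemma}[Product-prior converse]
\label{lem:product}
Fix $0<\eta<1$. Suppose that priors $\pi$ for one client's regression function satisfy $K\pi\{m\notin(1-\eta)\Theta\}\to0$. Suppose that, for every unit vector $v$, the posterior probability of $\{\inner{m-L}v\le a\}$ is at least $q$, where $q$ is a function of that client's data. If $a\ge0$ and $K\,\E q\to\infty$, then the level $a^2$ is unattainable.
\end{lemma}

\begin{proof}
Draw $m_j$ independently from $\pi$ for $j\le K'=\lfloor\eta K\rfloor$, and set the remaining $m_j$ to zero. With probability tending to one, all $m_j$ lie in $(1-\eta)\Theta$. Then $m^\star\in\eta\Theta$, and the configuration belongs to $\mathcal M$.

Given all the data and any randomization, the predictors are fixed, and $m_1,\ldots,m_{K'}$ are independent with their one-client posteriors. By \eqref{eq:margin}, $G_j>a^2$ requires $M_j\ne L_j$ and a margin above $a$ in the direction of $M_j-L_j$. The conditional probability that this holds for all $j\le K'$ is at most $\prod_{j\le K'}(1-q_j)$. Its expectation is $(1-\E q)^{K'}\to0$.
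\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $C=\Theta/\kappa$ and $r=r(\Theta)$. By Lemma~\ref{lem:shared}, $\Gamma(C)\sim\Gamma(\Theta)\sim\Gamma$.

\emph{Attainability.} Here $\ell<1$, so $\log K=O(\Gamma)$. By Lemma~\ref{lem:shared}, it suffices to find $a$ with $a^2/\Gamma\to c'>c$ and $Kp_a(C)\to0$. For (i), use Theorem~\ref{thm:one}(ii) with $(64c)^{1/3}<\eps<1-\ell$. For (ii), use Theorem~\ref{thm:one}(iii) with $\eps<1-c$. For (iii), choose $\sqrt c<\sqrt{c'}<1-\sqrt\ell$ and put $a^2=c'\Gamma$. Then $a=O(\sqrt{\log K})=o(r)$ and $C_a\subset(1+a/r)C$, so Lemma~\ref{lem:scale} gives $\Gamma(C_a)\sim\Gamma$. By Theorem~\ref{thm:one}(i),
\[
\log\{Kp_a(C)\}\le\frac\Gamma2\bigl\{\ell-(1-\sqrt{c'})^2+o(1)\bigr\}\longrightarrow-\infty .
\]

\emph{Unattainability.} Let $\sqrt c>1-\sqrt\ell$ and $a=\sqrt{c\Gamma}$. Since $\ell>0$, we have $\Gamma=O(\log K)$. There is a fixed $\delta\in(0,1/3)$ such that eventually
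\[
\sqrt\Gamma-a\le(1-3\delta)\sqrt{2\log K}.
\]
Lemma~\ref{lem:chi} with $s=(r^2\log K)^{1/4}$ gives $\chi(\Theta)\le\sqrt\Gamma+o(\sqrt{\log K})$. Put $\Lambda=a+(1-\delta)\sqrt{2\log K}$. For a sufficiently small fixed $\eta>0$, eventually
\[
\Lambda-\chi(\Theta)/(1-\eta)^2\ge\delta\sqrt{2\log K}.
\]
Apply Lemma~\ref{lem:prior} to the body $(1-\eta)\Theta$. The prior mass outside this body is at most
\[
O(1)\exp\bigl\{-\delta\eta(1-\eta)\,r\sqrt{2\log K}\bigr\}=o(1/K)
\]
by Assumption~\ref{ass:wide}. Moreover, $q=\Phi(a-\Lambda)=K^{-(1-\delta)^2+o(1)}$. Lemma~\ref{lem:product} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unequal}]
Since $\operatorname{Cov}(L_j,F)=\Sigma_F$, the vectors $L_j-F$ and $F$ are independent. Put $T_j=(\Sigma_j-\Sigma_F)^{1/2}$, $X_j=T_j^{-1}(L_j-F)$, and $\theta_j=T_j^{-1}(m_j-m^\star)$. Then $X_j\sim N(\theta_j,I_d)$ and
\[
T_j^{-1}(m_j-L_j)=\theta_j-X_j-T_j^{-1}(F-m^\star).
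\]
The last vector is independent of $X_j$ and has covariance at most $\delta(1-\delta)^{-1}I_d$.

Let $a_j^2=\eps^3\Gamma_j/64$. By Theorem~\ref{thm:one}(ii), choose $v_j=v_j(X_j)$ whose margin exceeds $a_j$ except with probability $2e^{-(1-\eps)\Gamma_j/2}$. The shared term $\inner{T_j^{-1}(F-m^\star)}{v_j}$ exceeds $a_j/2$ with probability at most $\exp\{-a_j^2(1-\delta)/(8\delta)\}$. For small $\delta$ this is at most $e^{-\Gamma_j/2}$. Hence, with probability tending to one, $\inner{T_j^{-1}(m_j-L_j)}{v_j}>a_j/2$ for all $j$.

Let $u_j\in\mathbb V$ represent the functional $f\mapsto\inner{T_j^{-1}f}{v_j}$ in the $L_2(Q_j)$ inner product. On the preceding event, $M_j=L_j+a_ju_j/(2\|u_j\|_{Q_j}^2)$ has gain above $a_j^2/(4\|u_j\|_{Q_j}^2)>0$.
\end{proof}

\section{Nadaraya--Watson local predictors: proofs}
\label{app:nw}

\subsection{Spectral form of the smoother}

In this appendix $X_j=m_j+Z_j\in\R^n$ is the full data vector in noise units, and $\bar X=K^{-1}\sum_jX_j$. Write $R=\rho\sqrt n/\sigma$, $\Gamma=\Gamma^{\mathrm{NW}}$, and $\omega=2\pi^2h^2$.

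We have $L_j=SX_j$, where $S$ is diagonal in the real Fourier basis $e_k$, $-n/2<k\le n/2$. Let $(p_i)_{i\in\mathbb Z}$ be probabilities proportional to $\exp\{-i^2/(2n^2h^2)\}$. By Poisson summation, the eigenvalues of $S$ are
\[
s_k=\sum_ip_i\cos(2\pi ki/n)=\frac{\sum_{l\in\mathbb Z}e^{-\omega(k+ln)^2}}{\sum_{l\in\mathbb Z}e^{-\omega l^2n^2}}\in(0,1].
\]
Put $b_k=1-s_k$. Under $(p_i)$, the second and fourth moments of $i/n$ are $h^2(1+o(1))$ and $O(h^4)$. Also $s_k=e^{-\omega k^2}+o(1)$ uniformly in $k$. Consequently, for some constant $c_0>0$ and uniformly in $k$,
\begin{equation}
\label{eq:spec}
b_k=\omega k^2\{1+o(1)+O(h^2k^2)\},\qquad
b_k\ge c_0\min(1,h^2k^2),\qquad
\sum_ks_k=O(1/h).
\end{equation}

Define
\[
k_0=\frac{B_0}{\omega R^2},\qquad\lambda=\omega^2k_0^4,\qquad\gamma_k=\sqrt{b_k^2+\lambda}.
\]
Then $\lambda R^2=B_0\omega k_0^3=3\Gamma$. Under the hypotheses of Theorem~\ref{thm:nw}, $k_0\asymp(h^{-2}\log K)^{1/3}$, and therefore
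\begin{equation}
\label{eq:scales}
hk_0\to0,\qquad\lambda\to0,\qquad\log K=o(k_0),\qquad k_0=o(R^2).
\end{equation}
Differentiating $x(\sqrt{1+x^4}-x^2)$ shows that $\int_\R(\sqrt{1+x^4}-x^2)\,dx=2B_0/3$. For fixed $N$, Riemann sums in $x=k/k_0$ thus give
\begin{equation}
\label{eq:riemann}
\sum_{|k|\le Nk_0}(\gamma_k-b_k)=(2-\eps_N+o(1))\Gamma,\qquad
\sum_{|k|\le Nk_0}\frac1{\gamma_k}=(1-\eps_N'+o(1))R^2,
\end{equation}
where $\eps_N,\eps_N'\to0$ as $N\to\infty$. On this range $s_k\to1$ uniformly. By \eqref{eq:spec} and \eqref{eq:scales},
\[
\sum_{|k|>Nk_0}\frac{s_k}{\gamma_k}=O\Bigl(\frac1{Nh^2k_0}+\frac1h\Bigr)=\{O(1/N)+o(1)\}R^2 .
\]
Since $\gamma_k-b_k\le\lambda/\gamma_k$, we conclude that
\begin{equation}
\label{eq:fullsums}
\sum_ks_k(\gamma_k-b_k)\sim2\Gamma,\qquad\sum_k\frac{s_k}{\gamma_k}\sim R^2 .
\end{equation}

\subsection{Attainability in Theorem~\ref{thm:nw}}

Let $\ell<1$, put $\vartheta=1-\sqrt\ell$, and fix $N$. Define
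\begin{equation}
\label{eq:nwrule}
M_j=L_j+\vartheta g_j,\qquad
g_{j,k}=\Bigl\{\frac\lambda{\gamma_k}\bar X_k-(\gamma_k-b_k)X_{j,k}\Bigr\}\mathbf 1\{|k|\le Nk_0\}.
\end{equation}
This rule is linear in $L_j$ and $F$, because $X_{j,k}=L_{j,k}/s_k$ and $\bar X_k=F_k/s_k$. For $|k|\le Nk_0$,
\[
b_kX_{j,k}-g_{j,k}=\frac{b_k^2X_{j,k}+\lambda(X_{j,k}-\bar X_k)}{\gamma_k}.
\]
By Cauchy--Schwarz, its square is at most $b_k^2X_{j,k}^2+\lambda(X_{j,k}-\bar X_k)^2$. Let $\Pi$ be the projection onto these frequencies. Summing over $k$ gives
\[
2\inner{(I_n-S)X_j}{g_j}-|g_j|^2\ge-\lambda|\Pi(X_j-\bar X)|^2 .
\]
Since $m_j-L_j=(I_n-S)X_j-Z_j$, it follows that
\begin{equation}
\label{eq:nwgain}
G_j\ge-\vartheta\lambda|\Pi(X_j-\bar X)|^2-\frac{2\vartheta}{1-\vartheta}U_j,
\qquad
U_j=(1-\vartheta)\inner{Z_j}{g_j}-\tfrac12(1-\vartheta)^2|g_j|^2 .
\end{equation}

By Gaussian concentration and \eqref{eq:scales}, with probability at least $1-1/K$,
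\[
\max_j|\Pi(X_j-\bar X)|\le R+\sqrt{2Nk_0+1}+2\sqrt{\log K}=(1+o(1))R .
\]
Next, $e^{U_j}=\phi(Z_j-(1-\vartheta)g_j)/\phi(Z_j)$. Given the other clients' data, the map $Z_j\mapsto Z_j-(1-\vartheta)g_j$ is affine and diagonal. Its slopes equal one for $|k|>Nk_0$, and otherwise equal
\[
1+(1-\vartheta)\Bigl(\gamma_k-b_k-\frac\lambda{K\gamma_k}\Bigr).
\]
Here $\lambda/\gamma_k\le2(\gamma_k-b_k)\le2\sqrt\lambda\to0$. A change of variables shows that $\E e^{U_j}$ is the reciprocal of the product of the slopes. By \eqref{eq:riemann},
\[
\log\E e^{U_j}=-(1-\vartheta)(2-\eps_N+o(1))\Gamma .
\]
Markov's inequality and a union bound give, with probability tending to one,
\[
\max_jU_j\le\log K-(1-\vartheta)(2-\eps_N)\Gamma+o(\Gamma).
\]
Substituting these bounds in \eqref{eq:nwgain} yields, uniformly over $\mathcal M$,
\[
\min_j\frac{G_j}\Gamma\ge-3\vartheta+2\vartheta(2-\eps_N)-\frac{\vartheta\ell}{1-\vartheta}-o(1)
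=(1-\sqrt\ell)^2-2\vartheta\eps_N-o(1).
\]
For sufficiently large fixed $N$, this exceeds $c$. \qed

\subsection{Unattainability in Theorem~\ref{thm:nw}}

We use a Gaussian prior concentrated just inside the class, as in \citet{Pinsker}. Fix a small $\eta>0$. Define $k_0,\lambda,\gamma_k$ with $R'=(1-2\eta)R$ in place of $R$. Then \eqref{eq:scales} and \eqref{eq:fullsums} hold with $R'$ and $\Gamma'=(1-2\eta)^{-6}\Gamma$.

Let the coordinates of $m$ be independent $N(0,\tau_k)$, where $\tau_k=s_k/\gamma_k$. Then $\sum_k\tau_k\sim R'^2$ and $\max_k\tau_k\le\lambda^{-1/2}=R'^2/(B_0k_0)$. Gaussian concentration gives, for some $c_\eta>0$,
\[
\pi\{|m|>(1-\eta)R\}\le e^{-c_\eta k_0}=o(1/K).
\]

Put $w_k=\tau_k/(1+\tau_k)\in(0,1)$. Given $X$, the coordinates of $m-L$ are independent $N((w_k-s_k)X_k,w_k)$. Define
\[
\Lambda^2=\sum_k\frac{(w_k-s_k)^2X_k^2}{w_k}.
\]
For a unit vector $v$, the variable $\inner{m-L}v$ is conditionally normal with standard deviation $\varsigma\le1$. Its mean is at most $\varsigma\Lambda$ by Cauchy--Schwarz. For $a\ge0$, it is therefore at most $a$ with posterior probability at least $q=\Phi(a-\Lambda)$. By \eqref{eq:fullsums},
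\[
\E\Lambda^2=\sum_k\frac{(b_k\tau_k-s_k)^2}{\tau_k}
=\sum_ks_k\Bigl\{2(\gamma_k-b_k)-\frac\lambda{\gamma_k}\Bigr\}
=(1+o(1))\Gamma' .
\]
By Markov's inequality, $\Prob\{\Lambda\le(1+\eta)\sqrt{\Gamma'}\}$ is bounded away from zero.

Let $a=\sqrt{c\Gamma}$ with $\sqrt c>1-\sqrt\ell$. For sufficiently small fixed $\eta,\delta>0$, eventually $(1+\eta)\sqrt{\Gamma'}-a\le(1-\delta)\sqrt{2\log K}$. Thus $K\,\E q\to\infty$, and Lemma~\ref{lem:product} applies. The formula for $\rho^*$ solves $\Gamma^{\mathrm{NW}}=2\log K$. \qed

\subsection{Proof of Proposition~\ref{prop:interp}}

Take $k=\lfloor\omega^{-1/2}\rfloor$, so that $s_k\to e^{-1}$. Let $m_1=-m_2=Re_k$, and let all other $m_j$ vanish. Then $m^\star=0$, and by \eqref{eq:spec},
\[
\inner{m_1-L_1}{F-L_1}
=\inner{b_kRe_k-SZ_1}{-s_kRe_k-S(Z_1-\bar Z)}
=-b_ks_kR^2+O_{\Prob}(R)+O_{\Prob}(1/h).
\]
Since $hR^2\to\infty$, this is negative with probability tending to one. On that event, the gain $2\vartheta\inner{m_1-L_1}{F-L_1}-\vartheta^2|F-L_1|^2$ is negative for every $\vartheta>0$. \qed

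\end{document}
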